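# Open Loop Planning and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

An open-loop planner spends $n$ simulator calls and then recommends the first action of a good fixed sequence of actions. Bubeck and Munos (2010) found the minimax rate of the simple regret for planners that disregard the simulated states. We determine how much can be gained by using them. The answer depends on the number of states $S$ and on the *value of feedback*, the gap between the optimal closed-loop and open-loop values.

We assume a generative model, $S\ge500$ states, $K$ actions, and a discount factor $\gamma\ge1/2$ with $K\gamma^2\ge1$. Our lower and upper bounds match up to a factor $(\log n)^3$, for every budget and every bound $G$ on the value of feedback. If $H=1/(1-\gamma)$, $S\le K^H$ and $G\le H$, then a regret $\varepsilon$ (at most a small constant times $H$) costs, up to logarithms,
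$$\frac{SKH^3}{\varepsilon^2}+\min\{S,H\log K\}\,\frac{SKH^2(G+\varepsilon)}{\varepsilon^2}$$
calls. The first term is the cost of the closed-loop problem. The second is necessary even if the optimal closed-loop action values are given, and it does not vanish at $G=0$. Our planner does not need to know $G$. Its running time is exponential in the horizon.

## 1 Introduction

We study open-loop planning in a discounted Markov Decision Process (MDP) with $S$ states, an initial state $s_0$, and a set $A$ of $K\ge2$ actions. A sequence $w\in A^\infty$, played from $s_0$, produces states $s_1,s_2,\dots$ and rewards $Y_1,Y_2,\dots$ in $[0,1]$. Its value is
$$V(w)=\mathbb E\sum_{t\ge1}\gamma^tY_t .$$
For $a\in A$, let $V(a)$ be the supremum of $V(w)$ over the sequences that start with $a$, and let $V=\max_aV(a)$. As in Bubeck and Munos (2010), an agent that recommends $a(n)$ after $n$ calls incurs the **simple regret**
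$$r_n=V-V(a(n)).$$

> **Known:** the sets of states and actions, $s_0$, $\gamma$ and $n$.
>
> **Unknown:** the laws of the rewards and transitions.
>
> (1) At most $n$ times, the agent selects a state-action pair, based on everything it has seen. It receives a fresh sample of the reward and of the next state.
>
> (2) The agent recommends $a(n)\in A$.

*Figure 1: Open-loop planning with a generative model.*

Put $\alpha=\log(1/\gamma)/\log K$. When $K\gamma^2\ge1$, that is $\alpha\le1/2$, Bubeck and Munos show that the minimax regret is $n^{-\alpha}$ up to logarithms, and that their algorithm OLOP attains it. They motivate the problem by a generative model as in Figure 1, but their agents keep only the rewards. They also present the open-loop optimum as a more modest target than the closed-loop optimum $W$, which is the best value of a policy that observes the states.

This raises two questions. How far can the rate be improved by keeping the states? And is the more modest target cheaper to reach?

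We answer both in terms of the **value of feedback** $W-V\ge0$. Open-loop planning is a sensible method when this quantity is small, so a worst case in which it is large says little about the intended use. We obtain the minimax regret over the MDPs with $W-V\le G$, for every $G$ and every $n$, up to logarithmic factors. When $S\le K^H$, accuracy $\varepsilon$ takes about
$$1+\min\{S,H\log K\}\,\frac{G+\varepsilon}{H}$$
times as many calls as in the closed-loop problem. This ratio can be of order $H$ even when some fixed sequence is optimal among *all* policies.

Later versions of OLOP sharpen its confidence bounds (Leurent and Maillard, 2019) or adapt to the scale of the noise (Bartlett et al., 2019). They keep the worst-case exponent $\alpha$. The closed-loop problem costs $\tilde\Theta(SKH^3/\varepsilon^2)$ calls (Azar et al., 2012; Agarwal et al., 2020; Li et al., 2020; Zurek and Chen, 2026).

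The closest work is that of Lee and Jamieson (2026) on online learning with delayed observations. They show that acting blindly for $D$ steps inflates the squared cumulative regret by about $\min\{D,S\}$ in the worst case. The existence of a worst-case penalty of this kind is thus their finding. Our contribution is to show that the value of feedback governs the penalty, and to compute what remains of it when feedback is worthless.

**Outline.** Section 2 states the lower bound and revisits uniform planning. Section 3 presents a planner that matches the bound. Section 4 compares the results with earlier work and lists open questions. The two theorems are proved in the appendices.

**Notations.** Throughout, $\gamma\ge1/2$, $K\gamma^2\ge1$ and $H=1/(1-\gamma)$. Hence $H\ge2$ and $\gamma^H\ge1/4$. We write $\iota=1+\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line. The mean reward is $r(s,a)$, and $Pf(s,a)$ is the mean of $f$ at the next state. The value of a policy $\pi$ started at $s$ is $V^\pi(s)$.

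## 2 Minimax optimality

Define
$$B=\min\{S,H\log K\},\qquad \Gamma=H\min\{S,n\}^{-\alpha},$$
$$\theta=\min\Big\{1,\frac{SKH}{n}\Big\},\qquad\psi=\min\{1,B\theta\},\qquad g=\min\Big\{1,\frac G\Gamma\Big\}.$$
Here $\Gamma$ is the value still at stake after $\log_K\min\{S,n\}$ steps. The minimax rate turns out to be
$$\rho_n(G)=\Gamma\big(\sqrt\theta+\sqrt{g\psi}+\psi\big).\tag{1}$$

### 2.1 Minimax lower bound

**Theorem 1** *Let $\gamma\ge1/2$, $K\gamma^2\ge1$, $S\ge500$, $n\ge1$ and $G\ge0$. For every agent there is an MDP with $S$ states, deterministic rewards and $W-V\le G$ on which*
$$\mathbb Er_n\ge c\,\rho_n(G).$$
*The bound $c\,\Gamma(\sqrt{g\psi}+\psi)$ holds even if the agent is told the optimal closed-loop value of every state-action pair.*

In the hard instances, each of order $SK$ state-action pairs hides a binary word and occasionally emits a noisy coordinate of it. The environment then asks for that coordinate. A closed-loop policy sees the question and answers it. A fixed sequence must answer all possible questions at once, and the dynamics force its answers to form a codeword of a linear code. The planner must therefore find the pair whose hidden word is a codeword. This takes order $B$ emitted coordinates per pair, even without noise.

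### 2.2 Uniform planning

We use the uniform planner of Bubeck and Munos, with an added terminal payoff $f$ that takes values in $[0,H]$. For $a\in A^\ell$, let
$$F(a)=\mathbb E\Big[\sum_{t=1}^\ell\gamma^tY_t+\gamma^\ell f(s_\ell)\Big].$$
The procedure $\mathrm{Uniform}(\ell,M,f)$ plays each $a\in A^\ell$ exactly $M$ times. It estimates the mean of $Y_t$ from the $MK^{\ell-t}$ runs that share the first $t$ actions of $a$, and the mean of $f(s_\ell)$ from the $M$ runs of $a$. This gives an estimate $\hat F(a)$.

**Lemma 2** *If $K^\ell\le n$, then with probability at least $1-1/n$,*
$$\max_a|\hat F(a)-F(a)|\le C\gamma^\ell(\ell+H)\sqrt{\iota/M}.$$

**Proof:** Apply Hoeffding's inequality to the at most $3n$ averages, and use $\gamma^tK^{-(\ell-t)/2}\le\gamma^\ell$. ■

By *plain uniform planning* we mean the case $f=0$, $M=1$, with $\ell$ the largest integer such that $\ell K^\ell\le n$. It returns any sequence that extends a maximizer of $\hat F$. Since $(\ell+1)K^{\ell+1}>n$, we have $\gamma^\ell\le2\sqrt{\ell+1}\,n^{-\alpha}$. Truncation costs $H\gamma^\ell$ and the failure event costs $H/n$. The expected loss of the returned sequence is therefore at most
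$$C\iota^2Hn^{-\alpha}\le C\iota^2\,\Gamma.\tag{2}$$

To look deeper, one can share samples between all sequences that pass through the same state. A *scenario* of depth $T$ consists of one call for each triple $(t,s,a)$ with $t\le T$ (Kearns et al., 1999; Ng and Jordan, 2000). Following any sequence through this table gives a trajectory with the correct law.

Informally, averaging the rewards beyond depth $\log_KS$ over scenarios, with a union bound over sequences, gives an error of order $\Gamma\sqrt\psi$. This can exceed (1) by a factor $\sqrt B$ when $g$ is small. The reason is that the return of a good sequence may have a large variance.

## 3 SOLP (Shaped Open-Loop Planning)

SOLP first solves an empirical closed-loop problem. It then replaces each reward by the amount that the action loses against this solution. This is potential-based shaping (Ng et al., 1999), used as a control variate in the manner of Henderson and Glynn (2002).

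The losses are nonnegative, and along a good sequence their expected total is at most about $G$. They can therefore be estimated, for all sequences at once, much more accurately than the rewards.

### 3.1 The SOLP algorithm

Let $C_0$ be a sufficiently large absolute constant.

> If $n<C_0SKH(B+\iota)$, run plain uniform planning. Otherwise set
> $$\ell=\lfloor\log_KS\rfloor,\quad L=\lceil H\iota\rceil,\quad N=\lfloor n/(4SK)\rfloor,\quad M=\lfloor N/L\rfloor.$$
>
> (1) Call every pair $N$ times, and let $\hat r,\hat P$ be the empirical model. Solve $f(s)=\max_a\gamma(\hat r+\hat Pf)(s,a)$, and put
> $$d(s,a)=f(s)-\gamma(\hat r+\hat Pf)(s,a)\ge0.$$
>
> (2) Compute $\hat F$ by $\mathrm{Uniform}(\ell,M,f)$.
>
> (3) For $w\in A^{\ell+L}$, let $X(w)=\sum_{t=1}^L\gamma^{t-1}d(s_{\ell+t-1},w_{\ell+t})$.
> If $S\le H\log K$, let $\hat D(w)$ be the mean of $X(w)$ under $\hat P$. Otherwise let it be the average of $X(w)$ over $M$ fresh scenarios of depth $\ell+L$.
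>
> (4) Select $\hat w$ maximizing $\hat V(w)=\hat F(w_{1:\ell})-\gamma^\ell\hat D(w)$, and recommend its first action.

*Figure 2: Shaped Open-Loop Planning.*

Since $\ell\le L$, steps (1), (2) and (3) use at most $SKN$, $SKN$ and $2SKN$ calls. The budget is respected.

### 3.2 Main result

**Theorem 3 (Main Result)** *Let $\gamma\ge1/2$ and $K\gamma^2\ge1$. For every $n\ge1$ and every MDP with $S$ states and $W-V\le G$, SOLP satisfies*
$$\mathbb Er_n\le C(1+\log n)^3\rho_n(G).$$
*The same bound holds for $\mathbb E[V-V(\hat w)]$, where the selected sequence $\hat w$ is continued by repeating a fixed action.*

If $S\le K^H$, then $H/4\le\Gamma\le H$. Solving Theorems 1 and 3 for $n$ gives the following.

**Corollary 4** *Let $\gamma\ge1/2$, $K\gamma^2\ge1$, $500\le S\le K^H$, $0\le G\le H$ and $0<\varepsilon\le cH$. Up to logarithmic factors, the least budget that guarantees $\mathbb Er_n\le\varepsilon$ on all MDPs with $S$ states and $W-V\le G$ is*
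$$\frac{SKH^3}{\varepsilon^2}\Big(1+B\,\frac{G+\varepsilon}H\Big).$$

**Remark 1** SOLP does not use $G$, so it is near-optimal on all these classes simultaneously. The lower bound concerns one action and the upper bound a whole sequence. The two tasks thus have the same minimax cost, up to logarithms.

**Remark 2** For $H\log K\le S\le K^H$, and ignoring logarithms, the cost is $SKH^3(1+G+\varepsilon)/\varepsilon^2$. It equals the closed-loop cost exactly when $G+\varepsilon$ is at most of the order of one step's reward. For $G=0$ and $\varepsilon$ a small constant times $H$, one open-loop action costs $SKH^2$ calls, whereas a complete closed-loop policy costs $SKH$.

## 4 Discussion

**Comparison with OLOP:** For fixed $\gamma$ and $K$, the rate (1) is of order
$$n^{-\alpha}\min\{1,S/n\}^{1/2-\alpha}.$$
Observing the states improves the minimax rate of Bubeck and Munos by the second factor. By Theorem 1, it cannot improve it further. Their bound in terms of the near-optimal branching factor $\kappa$ is not comparable with ours, and it can be better when $\kappa$ is small and $S$ is large.

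The gain does require the states, as the standard combination lock shows. Let $h=\lceil\log_K4n\rceil$. Pay reward 1 forever if the first $h$ actions spell a uniformly random secret word, and pay 0 otherwise. This MDP has $h+2$ states and $W=V$. An agent that sees only the rewards of episodes started at $s_0$ tries at most $n$ words before it sees a nonzero reward. It recommends a wrong action with probability at least $1/2-1/4$, so its regret is at least $cHn^{-\alpha}$. For fixed $\gamma$ and $K$, Theorem 3 gives $\tilde O(n^{-1/2})$ on every MDP of this size.

**Comparison with closed-loop planning:** The term $\Gamma\sqrt\theta$ comes from a self-loop construction like that of Azar et al. (2012). The other two terms persist when the closed-loop solution is known. No improvement in closed-loop planning can remove them.

**Comparison with delayed observations:** We borrow from Lee and Jamieson (2026) the idea of an environment in which a blind agent has to type a word. Their lower bound concerns cumulative regret over episodes, and rests on estimating an $\ell_1$ norm, at the price of a logarithm. Ours concerns a single decision with a generative model. It rests on the coset coding of Wyner (1975), with a convolutional code so that few states suffice. It loses no logarithm, and it still works when the emitted coordinates are noiseless, which is what gives the case $G=0$. Their bounds do not depend on the value of feedback.

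**Comparison with classification:** The expression $\sqrt{g\psi}+\psi$ has the form of the minimax excess risk of a class of classifiers whose best member has error $g$ (Devroye and Lugosi, 1995). Our device of making the hard part of the instance rare comes from that setting. Here the value of feedback plays the role of the best error, although the losses that define it must themselves be learned.

**Open questions:** (i) Is (1) attainable when states are observed but the simulator can only be reset to $s_0$? Theorem 1 covers that model, but SOLP needs arbitrary calls. (ii) What is the joint dependence on $G$ and $\kappa$? (iii) Can the logarithms in Theorem 3 be removed? (iv) Step (4) searches exponentially many sequences, and finite-horizon open-loop optimization is NP-hard even in a known MDP (Papadimitriou and Tsitsiklis, 1987). Which assumptions allow an efficient version?

## Appendix A. Proof of Theorem 1

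Lemma 5 provides a code, from which we build the environments. Lemma 6 computes their values, and Lemma 7 shows that they are hard to tell apart. Lemma 8 combines these facts, and three choices of its parameters give the three terms of (1).

Let
$$b=\min\{\lfloor\log_2K\rfloor,\lfloor S/500\rfloor\},\qquad k=\min\{\lfloor H\rfloor,\lfloor S/(500b)\rfloor\},\qquad\beta=kb.$$
Then $B/1000\le\beta\le S/500$. Let $I=\{1,\dots,12b\}\times\{k+1,\dots,2k\}$ and $m=|I|=12\beta$.

Given vectors $\zeta_{e,j}\in\mathbb F_2^b$ for $e\le12b$ and $j\le2k$, encode a message $z\in(\mathbb F_2^b)^{2k}$ by
$$\mathrm{enc}(z)_{(e,j)}=\sum_{t=1}^j\langle\zeta_{e,j+1-t},z_t\rangle,\qquad(e,j)\in I.$$
Let $\mathcal C\subset\mathbb F_2^I$ be the image of this linear map, and $\mathcal C^\perp$ its dual. We write $|y|$ for the Hamming weight.

**Lemma 5** *There are vectors $\zeta_{e,j}$, with every $\zeta_{e,1}\ne0$, and a word $v\in\mathbb F_2^I$ such that*
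$$\min_{x\in\mathcal C}|v+x|\ge\frac m4,\qquad\sum_{y\in\mathcal C^\perp\setminus\{0\}}\Big(\frac\beta{16m}\Big)^{|y|}\le\frac1{16}.\tag{3}$$

**Proof:** Fix nonzero vectors $\zeta_{e,1}$, and draw the others independently and uniformly. Fix $y\ne0$. If $y\in\mathcal C^\perp$, then
$$\sum_{(e,j)\in I}y_{e,j}\,\zeta_{e,j+1-t}=0\qquad\text{for }t=1,\dots,k.$$
Choose $(e^*,j^*)$ with $y_{e^*,j^*}=1$ and $j^*$ maximal. Equation $t$ contains $\zeta_{e^*,j^*+1-t}$. This vector is uniform, because $j^*+1-t\ge2$, and it occurs in no equation with a larger $t$. Hence the $k$ equations hold together with probability $2^{-\beta}$.

The expectation of the sum in (3) is therefore at most $2^{-\beta}(e^{\beta/16}-1)\le1/16$. Fix vectors for which the sum is at most $1/16$.

A uniform $v$ is at distance less than $m/4$ from a given word with probability at most $e^{-m/8}=e^{-3\beta/2}$. Since $|\mathcal C|\le4^\beta<e^{3\beta/2}$, a suitable $v$ exists. ■

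**The environments.** Fix $p,\eta\in(0,1]$, and put $q=p/(2H)$. Rewards depend only on the current state. There are three absorbing states: *win*, *lose* and *rest*. The reward is 1 at *win*, 0 at *lose*, and $(1+\eta)/2$ at every other state.

Let $J=\min\{\lfloor S/20\rfloor,n\}$ and $h=\lceil\log_KJ\rceil$. From $s_0$, one action leads to a left tree and all the others lead to a right tree. Each tree is deterministic, has $J$ leaves at depth $h$, and has at most $J+h\le2J$ internal nodes. Surplus actions duplicate other actions.

The leaves are called *stations*. An *arm* is a pair made of a station and an action, and each arm carries a word $x\in\mathbb F_2^I$. The arm is *good* if $x\in\mathcal C$, and *bad* if $x\in v+\mathcal C$.

Once a station is reached, time is divided into frames $\tau=0,1,\dots$ of three steps. Each state listed below has three copies, which record the position in the frame. It reacts to the action at only one of the three steps, and at the other two steps only the position advances. Fix one action, called the *flag*, and a surjection from $A$ onto $\mathbb F_2^b$, which gives each action a *symbol*.

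- A **station** reacts at step 1. Let $x$ be the word of the arm played. With probability $1-2q$ the process stays. With probability $q$ it moves to timer $2k$. With probability $q$ it moves to the waiting state $(i,\sigma)$, where $i$ is uniform in $I$ and the bit $\sigma$ equals $x_i$ with probability $(1+\eta)/2$.
- **Timer** $j$, for $1\le j\le2k$, reacts at step 2. It moves to *rest* on the flag, and to timer $j-1$ otherwise. Timer 0 is *lose*.
- The **waiting state** $((e,j),\sigma)$ reacts at step 2. It moves to the reading state $[e,j,\sigma]$ on the flag, and stays otherwise.
- The **reading state** $[e,j,\sigma]$, for $1\le j\le2k$, reacts at step 3. On symbol $z$ it moves to $[e,j-1,\sigma+\langle\zeta_{e,j},z\rangle]$. Here $[e,0,0]$ is *win* and $[e,0,1]$ is *lose*.

The number of states is at most $4+4J+3(2J+2k+6m)\le10J+226\beta\le S$. We pad with unreachable states. Call this the *coded* version.

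In the *direct* version we take instead $I=\{1\}$, $m=\beta=k=1$, $\mathcal C=\{0\}$ and $v=1$. The timers are replaced by *rest*, and the waiting states $(1,0)$ and $(1,1)$ by *win* and *lose*. Property (3) still holds.

**Lemma 6** *Suppose that one arm is good and all the others are bad. Then a first action that leads to the tree without the good arm has regret at least $c\,p\eta\Gamma$. In the direct version, $W=V$. In the coded version, $W-V\le4(1-\eta)p\Gamma$, and the optimal closed-loop action values do not depend on the words.*

**Proof:** Subtract $(1+\eta)/2$ from all rewards. Put $\Gamma_0=H\gamma^{h+1}$. Since $\min\{S,n\}/40\le J\le\min\{S,n\}$ and $\alpha\le1/2$, we have $\Gamma/4\le\Gamma_0\le7\Gamma$. Under any policy, the station is left in frame $\tau$ with probability $(p/H)(1-p/H)^\tau$. This lies between $(p/H)\gamma^\tau$ and $p/H$.

Consider the coded version. Fix a sequence of actions, and condition on an exit in frame $\tau$ through an arm with word $x$. Let $z$ be the $2k$ symbols played at step 3, starting with the first frame $\tau'\ge\tau$ that has a flag at step 2. If there is no such frame, a waiting state contributes 0.

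Otherwise the waiting state $(i,\sigma)$ ends in *win* exactly when $\sigma=\mathrm{enc}(z)_i$, at a time that does not depend on $\sigma$. Given $i$, the mean reward after absorption is thus 0 if $x_i=\mathrm{enc}(z)_i$, and $-\eta$ otherwise. A timer never contributes a positive amount. Hence every sequence has value at most 0.

Write the word of the good arm as $\mathrm{enc}(z)$. Consider the sequence that goes to its station, always plays that arm at step 1, flags once every $2k$ frames, and repeats $z$ starting at each flag. Its value is 0, so $V=0$.

Now let the arm be bad. There are two cases.

- No flag occurs in frames $\tau,\dots,\tau+2k-1$. Then the timer ends in *lose*, whose reward is at most $-1/2$.
- A flag occurs in these frames. Then the reading ends within $4k$ frames of the exit, and by (3) at least a quarter of the indices satisfy $x_i\ne\mathrm{enc}(z)_i$.

The timer and the waiting states each have conditional probability $1/2$. In both cases the conditional value is at most $-(\eta/8)\Gamma_0\gamma^{3\tau+12k}$. A sequence that enters the wrong tree therefore has value at most
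$$-\frac\eta8\Gamma_0\gamma^{12k}\,\frac pH\sum_{\tau\ge0}\gamma^{4\tau}\le-c\,p\eta\Gamma,$$
where we used $k\le H$ and $1-\gamma^4\le4/H$.

Only *win* has a positive reward, equal to $(1-\eta)/2$, and reaching it requires an exit. Thus
$$W\le\frac{1-\eta}2\,\Gamma_0\sum_{\tau\ge0}\frac pH\gamma^{3\tau}\le4(1-\eta)p\Gamma.$$
Since $\zeta_{e,1}\ne0$, a closed-loop policy can always reach *win* by its choice of the last symbol. The optimal values of the reading and waiting states are therefore independent of $\sigma$. It follows that the Bellman equations at the stations do not involve the words.

In the direct version an exit is immediately absorbing. Its conditional value is 0 for a good arm and $-(\eta/2)\Gamma_0\gamma^{3\tau+2}$ for a bad arm, under any policy. So $W=V=0$, and the same sum bounds the regret. ■

**Lemma 7** *Suppose that $Tq\eta^2\le\beta/32$. Consider the law of $T$ answers of an arm whose word is uniform on $\mathcal C$, and the corresponding law for $v+\mathcal C$. Their total variation distance is at most $1/4$.*

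**Proof:** We compare each law with the law $Q$ obtained from a word that is uniform on $\mathbb F_2^I$. Condition on all the answers except the bits $\sigma$. This part of the answers has the same law for every word.

Let $T_i$ be the number of bits with index $i$. Let $p_{i,0}$ and $p_{i,1}$ be their joint laws when $x_i=0$ and $x_i=1$, and put $\phi_i=(p_{i,0}-p_{i,1})/(p_{i,0}+p_{i,1})$. Under $Q$, the $\phi_i$ are conditionally independent and centered, and
$$\mathbb E_Q\phi_i^2=\sum\frac{(p_{i,0}-p_{i,1})^2}{2(p_{i,0}+p_{i,1})}\le\sum\big(\sqrt{p_{i,0}}-\sqrt{p_{i,1}}\big)^2=2-2(1-\eta^2)^{T_i/2}\le2T_i\eta^2.$$

The likelihood ratio of a word $x$ with respect to $Q$ is $\prod_i(1+(-1)^{x_i}\phi_i)$. Its average over a coset of $\mathcal C$ is $\sum_{y\in\mathcal C^\perp}\pm\prod_{i:y_i=1}\phi_i$, and the terms of this sum are orthogonal. The multinomial counts satisfy $\mathbb E\prod_{i:y_i=1}T_i\le(Tq/m)^{|y|}$. Removing the conditioning, the $\chi^2$ divergence from $Q$ is at most
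$$\sum_{y\in\mathcal C^\perp\setminus\{0\}}\Big(\frac{2Tq\eta^2}m\Big)^{|y|}\le\frac1{16},$$
by (3). Each of the two laws is thus within $1/8$ of $Q$ in total variation. ■

**Lemma 8** *In either version, suppose that $p\eta^2\le\beta JKH/(128n)$. Then every agent has $\mathbb Er_n\ge c\,p\eta\Gamma$ in some environment with exactly one good arm.*

**Proof:** Under a reference law $\mathbb P_0$, draw all the words independently and uniformly from $v+\mathcal C$. One of the two trees is recommended with probability at most $1/2$. That tree has an arm $\omega$ whose number of calls $N_\omega$ satisfies $\mathbb E_0N_\omega\le n/(JK)$.

Let $T=\lfloor8n/(JK)\rfloor$. By Markov's inequality, the event
$$E=\{N_\omega\le T\text{ and the other tree is recommended}\}$$
has $\mathbb P_0(E)\ge3/8$.

Let $\mathbb P_\omega$ be the same law, except that the word of $\omega$ is uniform on $\mathcal C$. Draw the list of answers of each arm in advance. The event $E$ is determined by the agent's randomness, the lists of the other arms, and the first $T$ answers of $\omega$. These three are independent, and only the last changes its law. Since $Tq\eta^2\le\beta/32$, Lemma 7 gives $\mathbb P_\omega(E)\ge1/8$. Lemma 6 and averaging over the words conclude the proof. ■

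We have $JKH/n\ge\theta/40$. So for an absolute constant $c_0\le1/4$, Lemma 8 applies to the direct version if $p\eta^2\le c_0\theta$, and to the coded version if $p\eta^2\le c_0\psi$. We use it three times.

1. In the direct version, take $p=1$ and $\eta^2=c_0\theta$. Then $W=V$, and the regret is at least $c\Gamma\sqrt\theta$.
2. In the coded version, take $\eta=1$ and $p=c_0\psi$. Then $W=V$, and the regret is at least $c\Gamma\psi$.
3. If $g\ge4c_0\psi$, take the coded version with $p=g/4$ and $\eta^2=4c_0\psi/g$. Then $W-V\le g\Gamma\le G$, and the regret is at least $c\Gamma\sqrt{g\psi}$. If $g<4c_0\psi$, this bound already follows from the second choice.

The largest of the three bounds is at least $c\rho_n(G)$. The last two choices use the coded version, where the optimal closed-loop action values carry no information about the words. This proves Theorem 1. ■

## Appendix B. Proof of Theorem 3

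If $n<C_0SKH(B+\iota)$, then $\psi\ge1/(2C_0)$ or $\theta\ge1/(2C_0\iota)$, and (2) gives the result. From now on, assume that $n\ge C_0SKH(B+\iota)$. Then $M\ge1$ and
$$\psi=B\theta,\quad\iota\theta\le\frac1{C_0},\quad\frac HN\le8\theta,\quad\frac1M\le C\iota\theta,\quad\Gamma\le H\gamma^\ell\le2\Gamma,\quad\gamma^L\le\frac1n.$$

Lemmas 9 and 10 show that the losses $d$ represent the value of every policy. They combine the leave-one-out argument of Agarwal et al. (2020) with the total variance argument of Azar et al. (2012), in a self-bounding form like that of Li et al. (2024). Lemma 11 shows that small losses are estimated with a small error.

Note that $0\le f\le H$. Put $d^*(s,a)=f(s)-\gamma(r+Pf)(s,a)$, and let $\sigma^2(s,a)$ be the true variance of $f$ at the next state.

**Lemma 9** *With probability at least $1-2/n$, at every state-action pair,*
$$|d-d^*|\le u:=C\big((\sigma+1)\sqrt{\iota/N}+H\iota/N\big).$$

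**Proof:** For a state $s$ and $v\in[0,H]$, let $f^{s,v}$ be the function that equals $v$ at $s$ and satisfies the empirical Bellman equation at all other states. By contraction, it is unique, takes values in $[0,H]$, and is 1-Lipschitz in $v$ for the supremum norm. It is independent of the samples drawn at $s$, and $f^{s,f(s)}=f$.

Apply Bernstein's inequality to $(\hat P-P)f^{s,v}(s,a)$, for all $(s,a)$ and all $v\in\{0,H/N,\dots,H\}$. There are at most $n$ such triples. Then replace $f^{s,v}$ by $f$, using the grid point nearest to $f(s)$. This changes the deviation by at most $2H/N$, and the standard deviation by at most $H/N$. Hoeffding's inequality bounds $\hat r-r$. ■

In the next lemma, expectations are over trajectories of the true MDP, with the samples of step (1) held fixed.

**Lemma 10** *On the event of Lemma 9, every policy $\pi$ and every starting state $s$ satisfy*
$$\Big|f(s)-V^\pi(s)-\mathbb E\sum_{t\ge1}\gamma^{t-1}d(s_{t-1},a_t)\Big|\le\xi:=CH\sqrt{\iota\theta}.$$
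*For $C_0$ large enough, the expected sum is at most $2H$.*

**Proof:** Write $\langle\varphi\rangle=\mathbb E\sum_{t\ge1}\gamma^{t-1}\varphi(s_{t-1},a_t)$. Telescoping gives $\langle d^*\rangle=f(s)-V^\pi(s)\le H$. It is therefore enough to bound $\langle u\rangle$.

At every pair,
$$\gamma\sigma^2\le\big(\gamma P(f^2)-f^2\big)+\big(f^2-(\gamma Pf)^2\big).$$
Under $\langle\cdot\rangle$, the first term telescopes to $-f(s)^2\le0$. The second is at most $2H(f-\gamma Pf)_+$. Now $f-\gamma Pf=d^*+\gamma r$, and $d^*+u\ge d\ge0$. So $(f-\gamma Pf)_+\le d^*+u+1$, and
$$\gamma\langle\sigma^2\rangle\le2H\big(2H+\langle u\rangle\big).$$

Let $\delta=\sqrt{H\iota/N}\le\sqrt{8\iota\theta}\le1$. By Cauchy–Schwarz, $\langle\sigma\rangle\le\sqrt{H\langle\sigma^2\rangle}$. Hence
$$\langle u\rangle\le C\delta\Big(\sqrt{\langle\sigma^2\rangle}+H\Big)\le C\delta\Big(H+\sqrt{H\langle u\rangle}\Big)\le C\delta H+\frac{\langle u\rangle}2.$$
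Thus $\langle u\rangle\le C\delta H$. For $C_0$ large we have $\xi\le H$, and so $\langle d\rangle\le2H$. ■

Let $D(w)$ be the mean of $X(w)$ in the true MDP, again with step (1) held fixed.

**Lemma 11** *Let $\psi'=C\iota^2\psi$. With probability at least $1-3/n$, the event of Lemma 9 holds and, for all $w\in A^{\ell+L}$,*
$$|\hat D(w)-D(w)|\le4\sqrt{HD(w)\psi'}+4H\psi'.$$

**Proof:** Work on the event of Lemma 9, and fix $w$. Write $X=\sum_{t=1}^LZ_t$, where $Z_t\ge0$ is the $t$-th term in the definition of $X(w)$. By Lemma 10, the conditional mean of $\sum_{t'\ge t}Z_{t'}$ given $s_0,\dots,s_{\ell+t-1}$ is at most $2H$.

We now use Khasminskii's classical moment argument. Start from
$$X^j\le j!\sum_{t_1\le\dots\le t_j}Z_{t_1}\cdots Z_{t_j},$$
and sum out the last index $j-1$ times by conditioning. This gives $\mathbb EX^j\le j!\,(2H)^{j-1}D$. Expanding the exponential,
$$\log\mathbb Ee^{\lambda(X-D)}\le4H\lambda^2D\qquad\text{for }|\lambda|\le\frac1{4H}.\tag{4}$$

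Let $\lambda_0=\min\{1/(4H),\sqrt{\psi'/(4HD)}\}$. The lemma follows on dividing by $\lambda_0$, once we know that
$$\lambda(\hat D-D)\le\psi'+4H\lambda^2D\qquad\text{for }\lambda=\pm\lambda_0\text{ and all }w.\tag{5}$$

*Case $S>H\log K$.* Given step (1), $\hat D$ is an average of $M$ independent copies of $X$. By (4) and Chernoff's bound, (5) fails with probability at most $2K^{2L}e^{-M\psi'}$. This is at most $1/n$, because $\log(2nK^{2L})/M\le C\iota^2\theta H\log K$.

*Case $S\le H\log K$.* Theorem I.3 of Agrawal (2020) states that the empirical law $\hat\mu$ of $N$ samples from a law $\mu$ on $S$ points satisfies
$$\mathbb Ee^{t\,\mathrm{KL}(\hat\mu\|\mu)}\le(1-t/N)^{-(S-1)}\qquad\text{for }0\le t<N.$$
Take $t=N/2$. With probability at least $1-1/n$, every pair has $\mathrm{KL}(\hat P(\cdot|s,a)\|P(\cdot|s,a))\le2(S+2\iota)/N$.

By the chain rule, for every $w$, the divergence of the empirical law of the trajectory from the true one is then at most $4L(S+2\iota)/N\le\psi'$. The Donsker–Varadhan inequality bounds $\lambda(\hat D-D)$ by this divergence plus the left side of (4). This is (5). The inequality is deterministic, so it does not matter that $d$ and $\hat P$ come from the same samples. ■

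We can now conclude. Work on the events of Lemmas 2 and 11, which hold together with probability at least $1-4/n$. Continue each $w\in A^{\ell+L}$ by a fixed action, and put $\Delta(w)=V-V(w)$.

Apply Lemma 10 from the state $s_\ell$. The losses after $L$ further steps contribute at most $2H\gamma^L$. Together with Lemma 2, this gives, for $e_0=C\iota^2\Gamma\sqrt\theta$,
$$|V(w)-F(w_{1:\ell})+\gamma^\ell D(w)|\le e_0,\qquad|\hat F(w_{1:\ell})-F(w_{1:\ell})|\le e_0.\tag{6}$$

Consider the closed-loop policy that plays $w_{1:\ell}$ and afterwards only actions with $d=0$. By Lemma 10, its value is at least $F(w_{1:\ell})-e_0$. Therefore $F(w_{1:\ell})\le W+e_0$, and (6) yields $\gamma^\ell D(w)\le G+\Delta(w)+2e_0$. We also have $\gamma^\ell D(w)\le2H\gamma^\ell\le4\Gamma$. Hence
$$\gamma^\ell D(w)\le4g\Gamma+\Delta(w)+2e_0.$$

Insert this in Lemma 11, and use (6) and the arithmetic-geometric mean inequality. For every $w$,
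$$|\hat V(w)-V(w)|\le2e_0+4\sqrt{2\Gamma\psi'\big(4g\Gamma+\Delta(w)+2e_0\big)}+8\Gamma\psi'\le\frac{\Delta(w)}2+e_1,$$
where $e_1=C\big(e_0+\Gamma\sqrt{g\psi'}+\Gamma\psi'\big)\le C\iota^2\rho_n(G)$.

Let $w^*$ consist of the first $\ell+L$ actions of an optimal sequence, so that $\Delta(w^*)\le H/n$. Since $\hat V(\hat w)\ge\hat V(w^*)$,
$$\Delta(\hat w)\le3\Delta(w^*)+4e_1.$$
The failure event adds at most $4H/n$ to the expectation. Finally $H/n\le\Gamma\sqrt\theta$, because $\Gamma\ge H/\sqrt S$ and $\theta\ge S/n$. Thus $\mathbb Er_n\le\mathbb E\Delta(\hat w)\le C\iota^2\rho_n(G)$, which proves Theorem 3. ■
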